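\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{The price of affine invariance for trees and forests\\ that split on $k$ sample points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression trees in dimension $d\ge2$ in which each cell is cut into boundedly many convex pieces by an affine equivariant function of $k$ of its covariates. Random hyperplane trees are the classical example. Under uniform design and Gaussian noise, we prove that every such rule fails to be optimal. The shape of the cells degenerates exponentially with the depth, and the minimax rate for Lipschitz functions is missed by a power of $n$, whatever the leaf size, depth, subsample size and number of trees. We also determine the order of the loss. Among rules with a fixed, large enough number of pieces that satisfy a uniform focusing condition, the best worst-case $L_1$-risk is $n^{-1/(d+2)+\Theta(1/k^2)}$ for large $k$. In that class, order $\sqrt{\log n}$ points per split are necessary and sufficient for the minimax rate. Finally, in high dimension, a random hyperplane tree has squared risk at least of order $n^{-(1+o(1))/(d\log 2)}$, for every covariate density and every bounded nonconstant regression function.
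\end{abstract}

\section{Introduction}

In nonparametric regression, one estimates $g(x)=\EE[Y|X=x]$ from $n$ independent copies of $(X,Y)\in\RR^d\times\RR$. A regression tree does so by cutting the covariate space recursively and averaging the responses in each cell, and a forest averages several trees; see \cite{DGL} for background. When $g$ is Lipschitz, the benchmark is the minimax rate $n^{-1/(d+2)}$ \cite{Stone}. Mondrian trees \cite{MGS} and their oblique versions \cite{OT} attain it, while centered forests \cite{Biau,Klu} do not.

Bettinger, Portier and Saumard \cite{BPS} relate this difference to \emph{shape regularity}, that is, to the boundedness of
\[
\gamma(V)=\diam(V)^d/\lambda(V)
\]
on the cells $V$, where $\lambda$ is Lebesgue measure. They show that centered and uniform trees of depth $N$ have $\log\gamma\gtrsim\sqrt N$ with probability bounded away from zero. In \cite{BPS2,BPS3}, they extend this to further axis-parallel constructions and propose a general principle: a splitting rule that is blind to the shape of the cell cannot be optimal. This leaves three questions. Does the principle hold beyond axis-parallel cuts? Can averaging repair the damage? How large is the unavoidable loss?

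We answer these questions for a natural form of blindness. A needle is an affine image of a ball, so a rule that commutes with affine maps cannot tell them apart. We consider all rules that read $k$ sample points of the current cell and return an affine equivariant partition into at most $b$ convex pieces. The simplest one cuts along the hyperplane through $d$ points \cite{DKM,DK}. Affine invariance is attractive because it frees the estimator from the choice of units and axes \cite{BDDK}. Our results are as follows; the first three assume uniform design and Gaussian noise.

\begin{enumerate}
\item For every such rule, $\log\gamma$ grows at least \emph{linearly} in the depth, almost surely at almost every point (Theorem \ref{th:shape}). A single tree then misses the minimax rate by a power of $n$ with probability tending to one, even when $g$ is a nonconstant linear function (Theorem \ref{th:tree}).
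\item No forest built on such a rule is minimax. The worst-case $L_1$-risk is too large by a power of $n$, for all values of the tuning parameters (Theorem \ref{th:forest}).
\item The exponent of this loss is at least $c/k^2$, where $c$ depends only on $d$, $b$ and two focusing parameters that every rule possesses. For large $k$, an explicit rule with $b=b(d)$ pieces and fixed focusing parameters loses at most $C/k^2$ (Theorem \ref{th:grid}). This gives a sharp threshold at $k\asymp\sqrt{\log n}$ (Corollary \ref{cor:threshold}).
\item For random hyperplane trees the loss is substantial. For large $d$, they converge no faster than the minimax rate of dimension about $1.38\,d$, whatever the density and the bounded nonconstant regression function (Theorem \ref{th:rht}).
\end{enumerate}

The mechanism is that $k$ points cannot distinguish a convex cell from a deformation of it of relative size $1/k$. The tree therefore makes independent errors of that size on the geometry of its cells, and equivariance prevents it from ever correcting them (Proposition \ref{prop:rep}). The results concern rules without memory. They do not apply to a tree that standardizes the data once at the root and keeps that metric.

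The closest earlier work is on particular subdivision schemes. Iterated barycentric subdivision flattens triangles \cite{BBC,DM}, as do some random subdivisions \cite{Volkov}. There the cells remain triangles, and their shapes are governed by products of independent matrices. Here the cells are general convex sets and the rule is arbitrary, so the independent factors have to be extracted first. We do this by the splitting technique of \cite{Num}. The $L_2$ argument that then gives exponential growth goes back to Furstenberg \cite{Fur}; see \cite{Gold,AFGQ} for nonstationary and noisy products. That fluctuations in the size of the cells can slow down a forest is known for centered forests \cite{Klu}.

Section \ref{s2} sets up the model and Section \ref{s3} gives the representation of the cells. Sections \ref{s4} and \ref{s5} treat shapes and rates. Section \ref{s6} concerns random hyperplane trees. Proofs and auxiliary results occupy Sections \ref{s7} and \ref{s8}.

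\section{Mathematical background}\label{s2}

\subsection{Regression set-up}

Throughout, $d\ge2$ and $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ are independent and identically distributed. We use two assumptions.

\begin{itemize}
\item[(E)] The noise $\varepsilon=Y-g(X)$ is independent of $X$ and has law $\mathcal N(0,\sigma^2)$, with $\sigma>0$.
\item[(X)] The vector $X$ is uniform on $[0,1]^d$.
\end{itemize}
Let $\mathcal G$ be the class of $1$-Lipschitz functions on $[0,1]^d$ bounded by $1$ in absolute value. For an estimator based on the first $n$ observations, put
\[
\mathcal R_n(\hat g)=\sup_{g\in\mathcal G}\EE|\hat g(X)-g(X)|.
\]
The minimax value of $\mathcal R_n$ is of order $n^{-1/(d+2)}$. A lower bound on $\mathcal R_n$ also bounds from below the $L_2$-risk, the sup-norm risk and the largest pointwise risk.

We write $B$ for the Euclidean unit ball. A convex body $K$ is called \emph{round} if its inscribed ellipsoid of largest volume is a ball $\rho B$. By John's theorem, $K\subset d\rho B$ in that case. Every convex body is the image of a round one under a volume-preserving affine map. We denote by $\frac12K$ the contraction of $K$ by one half about the center of that ellipsoid.

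\subsection{Affine splitting rules}

\begin{definition}
An affine rule of order $k$, with at most $b$ pieces, is a Markov kernel that assigns to each $z\in(\RR^d)^k$ in general position a random partition of $\RR^d$ into at least two and at most $b$ closed convex pieces, with nonempty disjoint interiors. For every invertible affine map $a$, the partition assigned to $az$ must have the law of the image under $a$ of the partition assigned to $z$.
\end{definition}

The points of $z$ are called \emph{pivots}. No continuity or balance is required.

\paragraph{Example 1 (random hyperplanes).} Take $k=d$ and cut along the affine hull of the pivots. In dimension one, this would be the uniform tree of \cite{BPS}.

\paragraph{Example 2 (median hyperplanes).} Take the hyperplane through the first $d$ pivots and translate it to the median of all $k$ pivots.

\paragraph{Example 3 (locally standardized projections).} Let $k>d$ and let $\hat\Sigma$ be the covariance matrix of the pivots. Draw $u\sim\mathcal N(0,\hat\Sigma^{-1})$ and cut at the mean or the median of the values $\langle u,z_i\rangle$.

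\subsection{Trees and forests}

The covariates are read in order, and the root is created at time $0$. A cell created at time $s$ takes as pivots the first $k$ covariates of index greater than $s$ that fall in it. When the last one arrives, its children are created by intersecting it with the pieces given by the rule. The infinite sample defines an infinite tree, and $\mathcal V_N(x)$ is its cell of depth $N$ containing $x$.

With $n$ observations, the \emph{free points} of a cell created at time $s$ are the covariates of index in $(s,n]$ that lie in it. Given a leaf size $m\ge k$ and a maximal depth, possibly infinite, we stop at cells that have at most $m$ free points or have reached that depth. The \emph{tree estimator} averages the responses of the free points of the leaf, with $0/0=0$. A \emph{forest} is the average of finitely or infinitely many such estimators, grown on random ordered subsamples of size $n'\le n$, drawn without replacement independently of the data. A single tree is a special case. The tuning parameters are deterministic and may depend on $n$.

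\section{A representation of the cells}\label{s3}

Under (X), the cells $K_t=\mathcal V_t(X)$ form a Markov chain. From $K_t$, one draws $k$ uniform pivots in $K_t$, applies the rule, and moves to $K_t\cap P$ with probability $\lambda(K_t\cap P)/\lambda(K_t)$ for each piece $P$. This chain can be started from any convex body, and it commutes with affine maps.

If $\lambda(K_0)\le1$, we attach to it the creation times $s_t$, where $s_{t+1}-s_t$ is a sum of $k$ independent geometric variables with parameter $\lambda(K_t)$. The chain $(K_t,s_t)$ commutes with volume-preserving affine maps.

\begin{definition}
A rule is $(T,p)$-focusing if $\PP(K_T\subset\frac12K_0)\ge p$ for every initial convex body $K_0$.
\end{definition}

For a fixed rule this is not a restriction. The parameters only serve to compare different rules.

\begin{proposition}\label{prop:focus}
Every affine rule is $(2d,p)$-focusing for some $p>0$.
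\end{proposition}

Let $\mathcal U(r)=\{G\in SL_d(\RR):\|G-I\|\le r\}$, with the operator norm. The uniform law on $\mathcal U(r)$ is the normalized restriction of Haar measure.

\begin{proposition}\label{prop:rep}
Consider a $(T,p)$-focusing affine rule of order $k$, started from a convex body of volume at most $1$, and put $r=1/(16dkT)$. One can construct independent Bernoulli variables $\xi_j$ of parameter $4^{-d}p$, random volume-preserving affine maps $A_j$, random round bodies $\bar K_j$ and random integers $\bar s_j$ with the following property. Let $G_1,G_2,\ldots$ be independent, uniform on $\mathcal U(r)$, and independent of all these variables. Then, for every $J\ge0$,
\begin{equation}\label{eq:rep}
(K_{JT},s_{JT})\overset{d}{=}(a_J\bar K_J,\bar s_J),\qquad a_J=A_0G_1^{\xi_1}A_1\cdots G_J^{\xi_J}A_J.
\end{equation}
\end{proposition}

The maps $A_j$ contain everything that is specific to the rule. Since they are independent of the $G_j$, they cannot compensate for them.

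\section{Shape regularity}\label{s4}

\begin{theorem}\label{th:shape}
There are $c,C>0$, depending only on $d$, such that under (X), for every $(T,p)$-focusing affine rule of order $k$ and every $N\ge0$,
\[
\EE\left[\frac1{\gamma(\mathcal V_N(X))}\right]\le C\exp\left(-\frac{c\,p\,N}{k^2T^3}\right).
\]
In particular, for every affine rule and almost every $x$, we have $\liminf_N N^{-1}\log\gamma(\mathcal V_N(x))>0$ almost surely.
\end{theorem}

Centered and uniform trees also commute with affine maps, but they use the exact directions of the faces of the cell. Their deformations are therefore diagonal and commute, which explains the slower order $\sqrt N$ found in \cite{BPS}. With exact knowledge of the cell there may be no degeneration at all, as when a parallelepiped is cut into $2^d$ equal parts. Both equivariance and limited information are thus needed in Theorem \ref{th:shape}.

The degeneration does not depend on the uniform design, and it persists if the rule reads the responses of its pivots. An example is a least squares fit on $k>d$ observations, followed by a cut at the median fitted value.

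\begin{corollary}\label{cor:labels}
Assume (E), that $g$ is continuous, and that $X$ has a continuous positive density on $[0,1]^d$. Let the partition depend also on the responses of the $k$ pivots, and suppose that it is an affine rule with at most $b$ pieces for almost every value of these responses. Then $\liminf_N N^{-1}\log\gamma(\mathcal V_N(X))>0$ almost surely.
\end{corollary}

Everywhere else, the rules read covariates only.

\section{Rates of convergence}\label{s5}

\subsection{Single trees}

Although centered trees are not shape-regular, their pointwise error is almost surely at most $n^{-1/(d+2)+o(1)}$ \cite{BPS}. Affine rules do not even achieve this.

\begin{theorem}\label{th:tree}
Assume (E) and (X). For every affine rule there is $\kappa>0$ such that, for every nonconstant affine function $g$ and all sequences of leaf sizes and maximal depths, the tree estimator satisfies
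\[
\PP\big(|\hat g(X)-g(X)|\le n^{-1/(d+2)+\kappa}\big)\longrightarrow0.
\]
\end{theorem}

\subsection{Forests}

Theorem \ref{th:shape} does not settle the case of forests, because an average of needles with different orientations can be nearly isotropic. A second consequence of \eqref{eq:rep} does: the weights of the forest are spread over too many scales.

\begin{theorem}\label{th:forest}
Assume (E) and (X). Every forest built on a $(T,p)$-focusing affine rule of order $k$ with at most $b$ pieces satisfies, for all $n\ge1$ and all tuning parameters,
\[
\mathcal R_n(\hat g)\ge c'\,n^{-1/(d+2)+\kappa},\qquad \kappa=\frac{c\,p}{k^2T^3\log b}.
\]
Here $c>0$ depends only on $d$, and $c'>0$ only on $(d,b,T,p,\sigma)$. In particular, no forest built on a fixed affine rule attains the minimax rate.
\end{theorem}

The convention $0/0=0$ is not the cause. The same proof applies if an empty leaf is given the average over the free points of its parent.

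\subsection{A matching rule}

Let $Q=[-1,1]^d$ and let $L\ge3$ be an integer. The \emph{grid rule} of order $k>d$ computes a parallelepiped $\hat a(Q)$ of minimal volume containing the pivots. It then cuts along the images under $\hat a$ of the hyperplanes $\{x_j=-1+2i/L\}$, for $1\le i<L$ and $1\le j\le d$. There are $L^d$ pieces. Ties are broken measurably in the affine coordinates defined by the first $d+1$ pivots, so that this is an affine rule.

\begin{theorem}\label{th:grid}
There are $L$, $k_0$ and $C$, depending only on $d$, such that for $k\ge k_0$ the grid rule is $(1,4^{-d}/2)$-focusing and, under (X),
\[
\EE\log\gamma(\mathcal V_N(X))\le C(1+N/k^2)\qquad\text{for all }N.
\]
If also (E) holds and $k\le n^{1/(d+2)}$, the tree with leaf size $k$ and maximal depth $\lfloor(\log_Ln)/(d+2)\rfloor$ satisfies
\[
\mathcal R_n(\hat g)\le C(1+\sigma)\,n^{-1/(d+2)+C/k^2}.
\]
\end{theorem}

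The order $k^{-2}$ is therefore exact in both Theorem \ref{th:shape} and Theorem \ref{th:forest}. The next statement follows at once from Theorems \ref{th:forest} and \ref{th:grid}.

\begin{corollary}\label{cor:threshold}
Assume (E) and (X), and fix $b\ge L^d$, $T\ge1$ and $0<p\le4^{-d}/2$. Let $\mathcal R^*_{n,k}$ be the infimum of $\mathcal R_n$ over all forests built on $(T,p)$-focusing affine rules of order $k$ with at most $b$ pieces. There are $c,C>0$, independent of $n$ and $k$, such that for $k_0\le k\le n^{1/(d+2)}$,
\[
c\,n^{c/k^2}\le n^{1/(d+2)}\,\mathcal R^*_{n,k}\le C\,n^{C/k^2}.
\]
For a sequence $k_n$ in this range, the minimax rate is attainable if and only if $\liminf_n k_n/\sqrt{\log n}>0$.
\end{corollary}

The lower bounds hold for binary cuts as well. We do not know whether the upper bound can be reached with $b=2$.

\section{Random hyperplane trees}\label{s6}

The constants in the general lower bounds are small. For Example 1 in high dimension, a different argument gives an explicit loss, which affects every nonconstant regression function and requires no noise.

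\begin{theorem}\label{th:rht}
For all large enough $d$ there is $\beta_d>0$, with $d\beta_d\to1/\log2$ as $d\to\infty$, for which the following holds. Let $X$ have any density on $\RR^d$, and let $g$ be bounded with $\Var g(X)>0$. Grow the random hyperplane tree on $X_1,\ldots,X_n$, with root $\RR^d$, as far as possible. Then every estimator that is constant on its leaves satisfies
\[
\EE(\hat g(X)-g(X))^2\ge c\,n^{-\beta_d},
\]
where $c>0$ depends only on $d$, $\|g\|_\infty$ and $\Var g(X)$.
\end{theorem}

The theorem covers every pruning of the tree, including those that use the responses. The exponent $\beta_d\sim1.44/d$ should be compared with the minimax exponent $2/(d+2)$.

\section{Proofs}\label{s7}

A \emph{history} of length $T$ lists, for $0\le t<T$, the pivots $z_t$, their waiting times $w_t\in\{1,2,\ldots\}^k$, the partition, and the selected piece $P_t$. Put $C_0=\RR^d$ and $C_t=P_0\cap\cdots\cap P_{t-1}$. As reference measure we take Lebesgue measure for the pivots, the kernel of the rule for the partitions, and counting measure for the rest. This measure does not depend on the initial body $K$. The density of the history is
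\begin{equation}\label{eq:density}
f_K=\frac{\lambda(K\cap C_T)}{\lambda(K)}\prod_{t<T}\ind\{z_t\subset K\cap C_t\}\,\big(1-\lambda(K\cap C_t)\big)^{\|w_t\|_1-k}.
\end{equation}
Summing over $w_t$ replaces the last factor by $\lambda(K\cap C_t)^{-k}$. This gives the density without waiting times, which is valid for any volume of $K$.

We will use repeatedly that a convex set whose intersection with $K$ is nonempty and lies in the interior of $K$ is itself contained in $K$.

\subsection*{Proof of Proposition \ref{prop:focus}}

Put $\delta=1/(2\sqrt d)$. Let $K\subset B$ be a convex body with an interior point $x$ of norm less than $\delta$, and let $u$ be a unit vector. We claim that, with positive probability, the next cell again has an interior point of norm less than $\delta$ and lies in $\{\langle u,\cdot\rangle\le\delta\}$.

Call a pair $(z,\pi)$ of pivots and partition good if $z\subset K$ and some piece of $\pi$ produces such a cell. Let $q(z)$ be the probability that $(z,\pi)$ is good. Given any $(z,\pi)$, choose a piece and a half-space $H$ supporting it at a point $y$. Take a similarity $a$ with $ay=x$ and $aH=\{\langle u,\cdot-x\rangle\le0\}$. If its ratio is small, then $(az,a\pi)$ is good, and the same holds for all affine maps close to $a$. Equivariance and Fubini's theorem give $\iint q(az)\,da\,dz>0$. Hence $q$ is not almost everywhere zero, which proves the claim.

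Start from $B$ and apply the claim with $u=\pm e_1,\ldots,\pm e_d$. We obtain a set of histories of positive measure on which $z_t\subset B\cap C_t$ for all $t$, $\lambda(C_{2d})>0$ and $C_{2d}\subset B/2$. Now let $K$ be round with $B\subset K\subset dB$. Started from $K$, these histories end in $C_{2d}\subset\frac12K$ and have density at least $\lambda(C_{2d})\lambda(dB)^{-2dk-1}$. The integral of this bound is positive and independent of $K$. Equivariance extends the conclusion to every convex body. \qed

\subsection*{Proof of Proposition \ref{prop:rep}}

Let $K$ be round with $\lambda(K)\le1$. Put $\alpha=1/(8kT)$ and $K^\pm=(1\pm\alpha)K$. For $G\in\mathcal U(r)$ we have $\|G^{\pm1}-I\|\le\alpha/d$. John's inclusions then give $G^{\pm1}K\subset K^+$, and hence
\[
K^-\subset G^{-1}K\subset K^+,\qquad\lambda(G^{-1}K)=\lambda(K).
\]
Let $F$ be the set of histories with $\lambda(C_T)>0$ and $C_T\subset\frac12K^-$. By focusing, $F$ has probability at least $p$ for the chain started from $K^-$. Define $v_t=\min\{\lambda(K),\lambda(K^+\cap C_t)\}$ and
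\[
\underline f=\ind_F\,\frac{\lambda(C_T)}{\lambda(K)}\prod_{t<T}\ind\{z_t\subset K^-\cap C_t\}\,(1-v_t)^{\|w_t\|_1-k}.
\]
By \eqref{eq:density}, $\underline f\le f_{G^{-1}K}$ for every $G\in\mathcal U(r)$.

We now bound the mass of $\underline f$. On $F$, choose $y\in C_T$, so that $y\in\frac12K\cap C_t$ for every $t$. The contraction about $y$ with ratio $\theta=(1-2\alpha)/(1+2\alpha)$ maps $C_t$ into itself. It maps $K^+$ into $K^-$, because $(1-\theta)/2+\theta(1+\alpha)=1-\alpha$. Therefore $v_t\le\theta^{-d}\lambda(K^-\cap C_t)$. Summing over the waiting times and using $\theta\ge e^{-5\alpha}$, we get
\[
\int\underline f\ \ge\ (1-\alpha)^d\,\theta^{dkT}\int_Ff_{K^-}\ \ge\ (7/8)^de^{-d}p\ \ge\ p_0:=4^{-d}p.
\]

On $F$ the final cell is $C_T$, whichever body $G^{-1}K$ the chain starts from. Let $\mathsf Q_{K,s}$ be the law of $(C_T,s+\sum_t\|w_t\|_1)$ under the normalized density $\underline f$, and let $\mathsf P_{K,s}$ be the $T$-step transition law. We have shown that $\mathsf P_{G^{-1}K,s}\ge p_0\mathsf Q_{K,s}$. Apply $G$ to both sides, use equivariance, and average over $G$ uniform on $\mathcal U(r)$. This yields a probability kernel $\mathsf Q'$ such that
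\begin{equation}\label{eq:split}
\mathsf P_{K,s}=p_0\,\EE[G_*\mathsf Q_{K,s}]+(1-p_0)\,\mathsf Q'_{K,s},
\end{equation}
where $G_*$ denotes the image measure, with $G$ acting on the cell only.

Write $K_0=A_0\bar K_0$ with $\bar K_0$ round and $A_0$ volume-preserving, and put $\bar s_0=s_0$. Given $(\bar K_{j-1},\bar s_{j-1})$, toss a coin $\xi_j$ of parameter $p_0$. Draw $(K',\bar s_j)$ from $\mathsf Q$ at that state if $\xi_j=1$, and from $\mathsf Q'$ otherwise. Write $K'=A_j\bar K_j$ in the same way, choosing the linear part of $A_j$ positive definite. This construction never uses the $G_j$. By \eqref{eq:split}, given the past, $(G_j^{\xi_j}A_j\bar K_j,\bar s_j)$ has law $\mathsf P_{\bar K_{j-1},\bar s_{j-1}}$. Applying $a_{j-1}$ shows that $(a_j\bar K_j,\bar s_j)$ is a Markov chain with kernel $\mathsf P$. \qed

\subsection*{Proof of Theorem \ref{th:shape}}

We prove a slightly more general bound, for any initial body. Let $V$ be a convex body drawn from $(K_{JT},s_{JT})$ by a kernel that commutes with volume-preserving affine maps. By Proposition \ref{prop:rep}, we may write $V=a_JA\bar V$, where $\bar V$ is round, $A$ preserves volume, and both are independent of the $G_j$ jointly with the other variables. Let $M$ be the linear part of $a_JA$. John's inclusions give $1/\gamma(V)\le C\|M\|^{-d}$. Moreover, $B\cap M^{-1}B$ contains $B/\|M\|$, so
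\[
\lambda(B)\,\|M\|^{-d}\le\int\ind_B(Mx)\ind_B(x)\,dx.
\]
Condition on everything except the $G_j$. The function $x\mapsto\EE\ind_B(Mx)$ is then obtained from $\ind_B$ by applying isometries of $L_2(\RR^d)$ and $\sum_{j\le J}\xi_j$ copies of the operator of Lemma \ref{lem:G}(ii). The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:general}
\EE[1/\gamma(V)]\le C\,\EE(1-cr^2)^{\sum_{j\le J}\xi_j}\le C\exp(-c\,p_0r^2J).
\end{equation}
Take $V=K_N$ and $J=\lfloor N/T\rfloor$ to get the first statement. The second follows from Proposition \ref{prop:focus}, Markov's inequality, the Borel--Cantelli lemma and Fubini's theorem. \qed

\subsection*{Proof of Corollary \ref{cor:labels}}

Let $f$ be the density of $X$. Let $\PP_K$ be the law of the history started from a cell $K$, with responses and without waiting times. Let $\PP_K^y$ be the same law for uniform design and constant regression function $y$. Under $\PP_K^y$ the responses are auxiliary randomness, so the rule is an ordinary affine rule.

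Suppose that $|g-y|\le\omega$ on $K$ and that $\log f$ varies by at most $\omega$ on $K$. In either direction, the likelihood ratio of one step has conditional second moment at most $e^{\psi(\omega)}$, where $\psi(\omega)=2(k+1)\omega+k\omega^2/\sigma^2$. Thus every event $F$ depending on $N$ steps satisfies
\begin{equation}\label{eq:change}
\PP_K(F)^2\le e^{N\psi(\omega)}\PP_K^y(F),\qquad\PP_K^y(F)^2\le e^{N\psi(\omega)}\PP_K(F).
\end{equation}
The same comparison holds between $\PP_K^0$ and $\PP_K^y$, with $\omega=|y|$.

By Proposition \ref{prop:focus} for $y=0$, the focusing property therefore holds with common parameters for all $\PP_K^y$ with $|y|\le\|g\|_\infty$, and for $\PP_K$. Each focusing event halves the diameter, so $\diam(K_t)\to0$ almost surely. Also, \eqref{eq:general} gives $c_1>0$ such that $\PP_K^y(\gamma(K_N)\le e^{c_1N})\le Ce^{-c_1N}$, uniformly in $K$ and in these $y$.

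Restart the chain at the first cell on which one can take $\psi(\omega)\le c_1/2$. By \eqref{eq:change}, $\PP_K(\gamma(K_N)\le e^{c_1N})\le Ce^{-c_1N/4}$, and the Borel--Cantelli lemma applies. \qed

\subsection*{Proof of Theorem \ref{th:tree}}

In this proof and the next, put
\[
h=n^{-1/(d+2)},\qquad J=\left\lfloor\frac{\log(1/h)}{2T\log b}\right\rfloor.
\]
A leaf is \emph{shallow} if its depth is at most $JT$, and \emph{deep} otherwise. There are at most $b^{JT}\le h^{-1/2}$ shallow leaves. The leaf $V$ containing $X$ is deep exactly when the maximal depth exceeds $JT$ and $K_{JT}$ has more than $m$ free points.

Given $(K_{JT},s_{JT})$, the point $X$ is uniform on $K_{JT}$. Each later covariate independently falls in that cell with probability $\lambda(K_{JT})$, and is then uniform on it. Consequently, the event that $V$ is deep and the whole construction below $K_{JT}$ are generated by a kernel that commutes with volume-preserving affine maps.

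Let $u$ be the unit vector in the direction of $\nabla g$, and let $w(V)$ be the width of $V$ in that direction. Fix a small $\beta>0$, depending only on the rule. Each of the following holds with probability tending to one.

\emph{(a) If $V$ is shallow, then $w(V)\ge ch^{2/3}$.} The shallow leaves of volume less than $h^{2/3}$ have total volume at most $h^{1/6}$, and $w(V)\ge c\lambda(V)$ inside the unit cube.

\emph{(b) If $V$ is deep, then $\gamma(V)\ge n^{4d\beta}$.} Apply \eqref{eq:general} to the body equal to $V$ when $V$ is deep and to $K_{JT}$ otherwise, and use Markov's inequality.

\emph{(c) If $V$ is deep, then $w(V)\ge n^{-\beta}\diam(V)$.} Let $j$ be the first index with $\xi_j=1$. With probability tending to one, $j\le J$. Up to a translation, we then have $V=M'G_jV'$, where $G_j$ is independent of $(M',V')$ and the invertible matrix $M'$ does not depend on $n$. If $v$ is a longest chord of $V'$, then
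\[
w(V)\ge|\langle M'^\top u,G_jv\rangle|,\qquad\diam(V)\le2\|M'\|\,\|v\|.
\]
The claim follows from Lemma \ref{lem:G}(iii).

\emph{(d) The leaf has at most $n^{1+\beta}\lambda(V)$ free points.} The number of free points of $K_t$ has conditional mean at most $n\lambda(K_t)$. By focusing, $\EE\lambda(K_t)\le(1-p/2)^{\lfloor t/T\rfloor}$, so the depth of $V$ is at most $\log^2n$ with probability tending to one. Apply Markov's inequality at each of these depths.

On the intersection of these events, for small $\beta$ and large $n$, either $w(V)\ge hn^{2\beta}$ or $V$ has at most $h^{-2}n^{-\beta}$ free points. Indeed, (a) gives the first alternative for shallow leaves, (b) and (c) give it for deep leaves with $\lambda(V)\ge h^dn^{-d\beta}$, and (d) gives the second alternative for the remaining ones.

Given the data and $V$, the prediction is constant on $V$ and $X$ is uniform on $V$. By Lemma \ref{lem:width}, the probability of the first alternative together with an error at most $hn^{\beta/3}$ tends to zero. In the second alternative, condition instead on $X$, the covariates and the tree. If $V$ has free points, the error is Gaussian with standard deviation at least $\sigma hn^{\beta/2}$. If it has none, the absolute error is $|g(X)|$. In both cases the same conclusion holds. Take $\kappa=\beta/3$. \qed

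\subsection*{Proof of Theorem \ref{th:forest}}

Write $\mathcal R=\mathcal R_n(\hat g)$ and $\hat g(x)=\sum_i\omega_i(x)Y_i$. The weights are nonnegative, have sum at most one, and do not depend on the responses. In one tree of the forest, choose a uniform free point in each nonempty leaf. Let $\mathcal O$ be the event that the leaf of $X$ is nonempty, let $X'$ be its chosen point, and put $W=X'-X$. All trees have the same law, so
\[
\EE\sum_i\omega_i(X)\varphi(X_i,X)=\EE[\varphi(X',X);\mathcal O]
\]
for bounded $\varphi$. Taking $g\equiv1$ shows that $\PP(\mathcal O^c)\le\mathcal R$.

\emph{The bias controls large values of $W$.} For $\rho\le1$ and $u\in B$, the function $g(x)=\rho\cos(\langle u,x\rangle/\rho+\phi)$ belongs to $\mathcal G$, and $\mathcal R\ge\EE[(g(X)-\hat g(X))g(X)/\rho]$. Averaging over the phase $\phi$ gives
\[
\mathcal R\ge\frac\rho2\,\EE\big[1-\cos(\langle u,W\rangle/\rho);\mathcal O\big].
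\]
Now average over $u\in B$. The characteristic function of the uniform law on $B$ is bounded away from $1$ outside the open unit ball. Since $\|W\|\le\sqrt d$, we obtain, for all $\rho>0$,
\begin{equation}\label{eq:bias}
\PP(\mathcal O,\|W\|\ge\rho)\le C\mathcal R/\rho,\qquad\text{and hence}\qquad\EE[\|W\|^{1/2};\mathcal O]\le C\mathcal R^{1/2}.
\end{equation}

\emph{The variance controls small values of $W$.} Taking $g=0$ gives $\mathcal R\ge\sqrt{2/\pi}\,\sigma\,\EE\|\omega(X)\|_2$. The number of covariates within distance $\rho$ of $X$ has mean at most $n(2\rho)^d$. By the Cauchy--Schwarz and Markov inequalities, for every $t>0$,
\[
\PP(\mathcal O,\|W\|\le\rho)\le\sqrt t\,\EE\|\omega(X)\|_2+n(2\rho)^d/t.
\]
The choice $t=16n(2\rho)^d$ shows that
\begin{equation}\label{eq:var}
\PP(\mathcal O,\|W\|\le\rho)\ge1/8\quad\Longrightarrow\quad\mathcal R\ge c\,\sigma(n\rho^d)^{-1/2}.
\end{equation}

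\emph{Reduction to deep leaves.} If $\PP(\mathcal O^c)\ge1/4$, then $\mathcal R\ge1/4$. The balls of radius $h^{1/2}/8$ around the chosen points of the shallow leaves have total volume at most $1/16$. So if the leaf of $X$ is nonempty and shallow with probability at least $1/4$, then \eqref{eq:bias} gives $\mathcal R\ge ch^{1/2}$. In both cases the theorem holds. We may thus assume that the event $\mathcal D$ that this leaf is nonempty and deep has probability at least $1/2$.

\emph{The spread of $W$.} By Proposition \ref{prop:rep} and the equivariance noted in the previous proof, on $\mathcal D$ we may write
\[
W=A_0G_1^{\xi_1}A_1\cdots G_J^{\xi_J}A_J\bar W.
\]
Here the $A_j$ stand for their linear parts, and the $G_j$ are independent of $(\mathcal D,\bar W,(A_j,\xi_j)_j)$. Evaluate this product from right to left, and apply Lemma \ref{lem:G}(i) at each factor $G_j$. A positive scalar commutes with the remaining matrices and does not alter the direction of the vector. With $\eta=r/10$, it follows that
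\[
W=e^{\eta S}W',\qquad S=\sum_{j\le J}\xi_j\zeta_j\chi_j,
\]
where the $\chi_j$ are independent symmetric signs, independent of $(\mathcal D,W',(\xi_j,\zeta_j)_j)$. The variable $\nu=\sum_{j\le J}\xi_j\zeta_j$ is binomial with parameters $J$ and $p_1=c_0p_0$.

We may assume that $p_1J\ge32$. Otherwise $n$ is bounded in terms of $(d,b,T,p)$, and the result follows from the positivity of the minimax risk. By Chebyshev's inequality, $\mathcal D'=\mathcal D\cap\{\nu\ge p_1J/2\}$ has probability at least $3/8$. Put $\Gamma=\cosh(\eta/2)^{p_1J}$. Integrating over the signs in \eqref{eq:bias} gives
\[
\Gamma^{1/2}\,\EE[\|W'\|^{1/2};\mathcal D']\le C\mathcal R^{1/2}.
\]
By Markov's inequality, $\PP(\mathcal D',\|W'\|\le\rho)\ge1/4$ for $\rho=64C^2\mathcal R/\Gamma$. Conditionally, $S\le0$ with probability at least $1/2$, so \eqref{eq:var} applies with this $\rho$. Therefore
\[
\mathcal R^{d+2}\ge c\,\sigma^2\,\Gamma^d/n.
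\]
Finally, $\log\Gamma\ge c\,p_1\eta^2J\ge c\,p\log n/(k^2T^3\log b)$, with constants depending only on $d$. \qed

\subsection*{Proof of Theorem \ref{th:grid}}

Say that a step \emph{renews} if the selected piece is contained in the parent cell. The new cell is then a parallelepiped. We compare the cells at successive renewals. In Steps 1 to 3, constants depend only on $d$ unless indexed by $L$.

\emph{Step 1: an arbitrary cell.} Let $K$ be round with $B\subset K\subset dB$. Let $\Omega$ be the event that the convex hull of the pivots contains $(1-1/L)K$. Outside $\Omega$, some half-space without pivots contains half of a ball of radius $1/L$ inside $K$. By the Vapnik--Chervonenkis inequality \cite{DGL}, $\PP(\Omega^c)\to0$ as $k\to\infty$ with $L$ fixed, uniformly in $K$.

On $\Omega$, the parallelepiped $\hat a(Q)$ contains $B/2$ and has volume at most $(2d)^d$, so it lies in $CB$. Also $K\subset\hat a((1+4/L)Q)$. Every child therefore lies in a translate of $(3C/L)B$, and hence in a translate of $(3C/L)K$. Select the child as the one containing a uniform point of $K$. If that point lies in $(1-7C/L)K$, the step renews. If it lies in $K/4$ and $L\ge24C$, the child lies in $\frac12K$.

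Taking $L$ large and then $k$ large, we obtain the focusing property, a renewal probability of at least $1/2$, and
\begin{equation}\label{eq:crude}
\EE\big[(L\diam K_1)^4;\text{no renewal}\big]\le\big(C'/L+L^4\PP(\Omega^c)\big)\diam(K)^4\le\tfrac14\diam(K)^4.
\end{equation}
Inclusion in a translate of $(3C/L)K$ is an affine invariant property, so \eqref{eq:crude} holds for every convex body $K$.

\emph{Step 2: estimating an approximate parallelepiped.} Call $K$ a \emph{$\delta$-box with frame $a$}, for an invertible affine map $a$, if
\[
a^{-1}K=\{x:\ \varsigma x_j\le1+\langle u_{j,\varsigma},x\rangle\ \text{ for all }j\le d,\ \varsigma=\pm1\},\qquad\|u_{j,\varsigma}\|_1\le\delta.
\]
Suppose that $\delta\le1/8$, and use the coordinates of $a$. Then $(1-\delta)Q\subset K\subset(1-\delta)^{-1}Q$. Let $R$ be the least $t\in[0,1]$ such that each of the sets
\[
\{x:\ \varsigma_jx_j\ge1-\delta-t,\ \ \varsigma_ix_i\ge3/4\text{ for }i\ne j\},\qquad j\le d,\ \varsigma\in\{\pm1\}^d,
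\]
contains a pivot, with $R=1$ if there is no such $t$. Each set has probability at least $ct$ under the uniform law on $K$. Hence $\PP(R>t)\le Ce^{-ckt}$ and $\EE R^4\le Ck^{-4}$.

Suppose that $e=\delta+R$ is small. Write $\hat a(Q)=\{x:|\langle v^i,x\rangle-c^i|\le1,\ i\le d\}$. Fix one pair $(v,c)=(v^i,c^i)$, let $j$ maximize $|v_j|$, and put $\ell=\|v\|_1-|v_j|$. The pivots corresponding to the signs of $v$ and of $-v$ give
\[
(1-e)|v_j|+\tfrac34\ell+|c|\le1.
\]
Since $\|v\|_2^2\le v_j^2+|v_j|\ell$, we deduce that
\[
\|v\|_2\le|v_j|+\ell/2\le(1-e)^{-1}-\ell/4-|c|.
\]
On the other hand, minimality of the volume and Hadamard's inequality give
\[
(1-e)^d\le|\det(v^1,\ldots,v^d)|\le\prod_i\|v^i\|_2.
\]
Thus $\ell$, $|c|$ and $|v_j|-1$ are $O(e)$ for every pair. The indices $j$ of different pairs are distinct, since otherwise the determinant would be $O(e)$. Up to a symmetry of $Q$, we conclude that $\hat a=\mathrm{id}+O(e)$. In particular, $K$ is a $Ce$-box with frame $\hat a$.

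\emph{Step 3: its children.} Use the coordinates $y$ of $\hat a$, and suppose that $Le$ is small. Let $y_0$ be the center of one of the $L^d$ grid cubes of $Q$, and put $y=y_0+x/L$. The corresponding child is defined by one inequality for each $(j,\varsigma)$. This is $\varsigma x_j\le1$ if the piece is bounded on that side, and otherwise
\[
\varsigma x_j\le1+L\langle u_{j,\varsigma},y_0\rangle+\langle u_{j,\varsigma},x\rangle,\qquad\|u_{j,\varsigma}\|_1\le Ce.
\]
The other inequalities of $K$ are redundant, because the grid hyperplanes stay at distance $2/L$ from the parallel faces of $Q$. A translation and a diagonal scaling, both within $O(Le)$ of the identity, remove the terms $L\langle u_{j,\varsigma},y_0\rangle$. The child is thus an $O(e)$-box, with a constant that does \emph{not} depend on $L$.

We have found $C_1=C_1(d)\ge2$ and $e_0=e_0(d,L)\in(0,1/8)$ with the following property. If $\delta'=C_1(\delta+R)\le e_0$, then:
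\begin{itemize}
\item every child is a $\delta'$-box, and the linear part of its frame is that of $a$ multiplied on the right by $L^{-1}(I+O_L(\delta'))$;
\item every child has a fraction $L^{-d}(1+O_L(\delta'))$ of the volume of $K$;
\item the $(L-2)^d$ bounded pieces lie in $K$, so that given the cuts, the step fails to renew with probability at most $4d/L$.
\end{itemize}
We now fix $L\ge256dC_1^4$, large enough for Step 1. From here on, constants may depend on this $L$.

\emph{Step 4: the first renewal.} Start from $K_0=Q$, and let $\tau\ge1$ be the first step that renews. Then $K_\tau$ is a translate of $L^{-\tau}MQ$ for some matrix $M$. We claim that
\begin{equation}\label{eq:rho}
\EE\tr(MM^\top)/d\le1+C/k^2.
\end{equation}
Put $D_t=L^t\diam(K_t)$. By \eqref{eq:crude},
\begin{equation}\label{eq:D}
\EE[D_t^4;\tau>t]\le C4^{-t},\qquad\EE\|M\|^4\le C\,\EE D_\tau^4\le C.
\end{equation}

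Let $\delta_0=0$ and let $\mathcal E_1$ be the whole space. On $\mathcal E_t$, the cell $K_{t-1}$ is a $\delta_{t-1}$-box, and we set $\delta_t=C_1(\delta_{t-1}+R_t)$, with $R_t$ as in Step 2. Define $\mathcal E_t'=\mathcal E_t\cap\{\delta_t\le e_0\}$ and $\mathcal E_{t+1}=\mathcal E_t'\cap\{\tau>t\}$. Step 3 gives $\PP(\mathcal E_{t+1})\le(4d/L)^t$ and
\[
\EE[\delta_{t+1}^4;\mathcal E_{t+1}]\le8C_1^4\Big(\frac{4d}L\,\EE[\delta_t^4;\mathcal E_t]+Ck^{-4}\,\PP(\mathcal E_{t+1})\Big).
\]
By the choice of $L$, this implies $\EE[\delta_t^4;\mathcal E_t]\le Ck^{-4}4^{-t}$. Let $\mathcal H$ be the event that $\delta_t\le e_0$ for all $t\le\tau$. The Markov and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:delta}
\PP(\mathcal H^c)\le Ck^{-4},\qquad\sum_t\EE[\delta_t^2;\mathcal E_t]\le Ck^{-2}.
\end{equation}

On $\mathcal E_t'$ we have $\sum_{i\le t}\delta_i\le2\delta_t$, so the frame of $K_t$ has linear part $L^{-t}(I+O(\delta_t))$. In particular, $U_t=L^{2t}(\lambda(K_t)/\lambda(Q))^{2/d}$ and $U_{t-1}$ are bounded on $\mathcal E'_t$. This event is determined before the child is selected at step $t$. The volume fractions of the children are $L^{-d}(1+x_i)$, with $\sum_ix_i=0$ and $x_i=O(\delta_t)$. Given the past and the cuts, the mean of $U_t$ is therefore
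\[
U_{t-1}\,L^{-d}\sum_i(1+x_i)^{1+2/d}=U_{t-1}+O(\delta_t^2).
\]
The telescoping sum $1+\sum_t(U_t-U_{t-1})\ind_{\mathcal E'_t}$ is nonnegative and equals $U_\tau$ on $\mathcal H$. By \eqref{eq:delta}, $\EE[U_\tau;\mathcal H]\le1+C/k^2$.

On $\mathcal H$, the eigenvalues of $MM^\top$ are $1+O(\delta_\tau)$. Their arithmetic and geometric means agree to first order, so $\tr(MM^\top)/d=U_\tau+O(\delta_\tau^2)$. The contribution of $\mathcal H^c$ is at most $C/k^2$, by \eqref{eq:D}, \eqref{eq:delta} and the Cauchy--Schwarz inequality. This proves \eqref{eq:rho}.

\emph{Step 5: all depths.} Let $\Cov(K)$ be the covariance matrix of the uniform law on $K$, and put $u_N=L^{2N}\EE\tr\Cov(K_N)$. The law of $K_N$ is invariant under the symmetries of $Q$, so $\EE\Cov(K_N)$ is a multiple of the identity. Conditioning on the first renewal and using equivariance and \eqref{eq:D}, we obtain
\[
u_N\le C2^{-N}+\sum_{t=1}^N\EE\big[\tr(MM^\top)/d;\tau=t\big]\,u_{N-t}.
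\]
By \eqref{eq:rho} and induction, $u_N\le C(1+C/k^2)^N\sum_{t\le N}2^{-t}$. Return now to the root $[0,1]^d$. Lemma \ref{lem:width} and the bound $L^{dN}$ on the number of cells give
\begin{equation}\label{eq:final}
\EE\diam(K_N)^2\le CL^{-2N}e^{CN/k^2},\qquad\EE[1/\lambda(K_N)]\le L^{dN}.
\end{equation}
The bound on $\EE\log\gamma$ follows by Jensen's inequality.

\emph{Step 6: the risk.} For the stated depth $N$, we have $L^{-N}\asymp h=n^{-1/(d+2)}$ and $L^{dN}/n\le h^2$. If $K_N$ has a free point, all its ancestors have more than $k$, so it is the leaf of $X$. Moreover,
\[
\EE s_N=k\sum_{t<N}\EE[1/\lambda(K_t)]\le kL^{dN},
\]
so $\PP(s_N>n/2)\le2kh^2\le2h$. Given $(K_N,s_N)$ with $s_N\le n/2$, the number $Z$ of free points is binomial with at least $n/2$ trials and parameter $\lambda(K_N)$. Hence
\[
\EE[1/(1+Z);s_N\le n/2]\le\EE[2/(n\lambda(K_N))]\le2h^2.
\]
It follows that the event $\{s_N\le n/2,\ Z\ge1\}$ has probability at least $1-4h$. On this event, the conditional mean absolute error is at most $\diam(K_N)+\sigma/\sqrt Z$. Elsewhere it is at most $2+\sigma$. We conclude with \eqref{eq:final}. \qed

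\subsection*{Proof of Theorem \ref{th:rht}}

Let $\mu$ be the law of $X$, and $\mu_K$ its conditional law on a cell $K$. The function
\[
\Psi(z_0,\ldots,z_d)=\operatorname{sign}\det(z_1-z_0,\ldots,z_d-z_0)
\]
is antisymmetric and has norm one in $L_2(\mu_K^{\otimes(d+1)})$. For pivots $Z_1,\ldots,Z_d$, the function $\psi=\Psi(\cdot,Z_1,\ldots,Z_d)$ indicates the side of the cut.

Let $\varphi\in L_2(\mu_K)$ have norm one, and let $\Pi_i$ be the orthogonal projection onto $\varphi$ in the variable $z_i$. Antisymmetry gives $\Pi_i\Pi_j\Psi=0$ for $i\ne j$. So the functions $\Pi_i\Psi$ are orthogonal. They have equal norms and satisfy $\langle\Psi,\Pi_i\Psi\rangle=\|\Pi_i\Psi\|^2$. Bessel's inequality yields
\begin{equation}\label{eq:pauli}
\EE\langle\varphi,\psi\rangle^2\le\frac1{d+1}.
\end{equation}
This is the Pauli bound on occupation numbers \cite{Col}, applied to the orientation of a simplex.

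Put $\bar\psi=\langle1,\psi\rangle$, so that the two sides have masses $(1\pm\bar\psi)/2$. Their balance in high dimension is studied in \cite{DKM,DK}; we derive what we need by the counting argument of \cite{CS}. Add $j\ge1$ independent points to the pivots. The pivots span a facet of the convex hull with probability at least $2^{-j}\EE(1+|\bar\psi|)^j$. By symmetry and Theorem \ref{th:ubt},
\[
\EE(1+|\bar\psi|)^j\le2^{j+1}\binom{j+\lfloor d/2\rfloor}{j}\Big/\binom{j+d}{j}\le2\prod_{i=1}^j\frac{d+2i}{d+i}\le2e^{j^2/d}.
\]
With $j=\lfloor\sqrt d\rfloor$, Markov's inequality bounds $\PP(|\bar\psi|>d^{-1/4})$ by $2e(1+d^{-1/4})^{-j}$.

If $g$ is not almost surely constant on $K$, let $\varphi$ be $g$ centered and normalized in $L_2(\mu_K)$. The cut removes a fraction $\langle\varphi,\psi\rangle^2/(1-\bar\psi^2)\le1$ of the variance of $g$ on $K$. By \eqref{eq:pauli}, the mean of this fraction is at most
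\[
\theta_d=\frac1{(d+1)(1-d^{-1/2})}+2e(1+d^{-1/4})^{-\lfloor\sqrt d\rfloor}=\frac{1+o(1)}d.
\]
The child containing $X$ keeps on average a fraction $\EE(1+\bar\psi^2)/2$ of the mass. By \eqref{eq:pauli} with $\varphi=1$, this is at most $q_d=(d+2)/(2d+2)$. Iterating in the infinite tree,
\[
\EE\Var_{\mu_{K_N}}(g)\ge(1-\theta_d)^N\Var g(X),\qquad\EE\mu(K_N)\le q_d^N.
\]

The cell $K_N$ has a free point with probability at most $nq_d^N$. If it has none, it lies in a leaf of the finite tree, and $\hat g$ is constant on it. Therefore
\[
\EE(\hat g(X)-g(X))^2\ge(1-\theta_d)^N\Var g(X)-\|g\|_\infty^2\,n\,q_d^N.
\]
For large $d$ we have $q_d<1-\theta_d$. Take the least $N$ for which the second term is at most half of the first. This gives the result with
\[
\beta_d=\frac{-\log(1-\theta_d)}{\log((1-\theta_d)/q_d)}=\frac{1+o(1)}{d\log2}.
\]
\qed

\section{Auxiliary results}\label{s8}

\begin{lemma}\label{lem:G}
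Let $0<r\le1/16$, put $\eta=r/10$, and let $G$ be uniform on $\mathcal U(r)$. There are $c_0,c>0$, depending only on $d$, such that the following hold.
\begin{itemize}
\item[(i)] For every unit vector $v$, the vector $Gv$ has the law of $e^{\eta\zeta\chi}\Theta$, where $\zeta$ is Bernoulli with parameter $c_0$, $\|\Theta\|\le2$, and $\chi$ is a symmetric sign independent of $(\zeta,\Theta)$.
\item[(ii)] The operator $f\mapsto\EE f(G\,\cdot)$ has norm at most $1-cr^2$ on $L_2(\RR^d)$.
\item[(iii)] For fixed $r$, $\PP(|\langle u,Gv\rangle|\le t)\to0$ as $t\to0$, uniformly over unit vectors $u,v$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $D\in SL_d(\RR)$ act as $e^\eta$ on $v$ and as $e^{-\eta/(d-1)}$ on $v^\perp$. Then $\|D^{\pm1}-I\|\le r/5$, so $\mathcal U(r/2)D^{\pm1}\subset\mathcal U(r)$. Haar measure on $SL_d(\RR)$ is invariant on both sides, and gives $\mathcal U(r)$ a mass of order $r^{d^2-1}$. Thus the law of $G$ dominates $c_0$ times that of $G'D^\chi$, with $G'$ uniform on $\mathcal U(r/2)$. Note that $G'D^\chi v=e^{\eta\chi}G'v$. Put $\Theta=G'v$ when $\zeta=1$. When $\zeta=0$, let $\Theta$ be the image of $v$ under a matrix drawn from the residual law.

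(ii) The law of $G$ is invariant under conjugation by rotations. Hence $\alpha_\pm=\EE\|G^{\pm1}v\|^{-d/2}$ does not depend on the unit vector $v$. Since $G$ preserves the volume of $B$, polar coordinates give $\EE\|G^{\pm1}v\|^{-d}=1$. So $\alpha_-\le1$, and by (i),
\[
1-\alpha_+^2=\Var(\|Gv\|^{-d/2})\ge c_02^{-d}\sinh^2(d\eta/2).
\]
By the Cauchy--Schwarz inequality,
\[
(\EE f(Gx))^2\le\alpha_+\|x\|^{-d/2}\,\EE\big[f(Gx)^2\|Gx\|^{d/2}\big].
\]
Integrating and substituting $y=Gx$ bounds the squared operator norm by $\alpha_+\alpha_-$.

(iii) The function $G\mapsto\langle u,Gv\rangle$ is analytic and not identically zero on the connected group $SL_d(\RR)$, so it is almost surely nonzero. The probabilities are upper semicontinuous in $(u,v)$ and decrease to zero with $t$. Compactness makes the convergence uniform.
\end{proof}

\begin{lemma}\label{lem:width}
Let $Z$ be uniform on a convex body $K$ that has width $w$ in the direction of a unit vector $u$. Then $\langle u,Z\rangle$ has density at most $d/w$. Consequently, $\diam(K)^2\le12d^2\tr\Cov(K)$.
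\end{lemma}

\begin{proof}
Join a section orthogonal to $u$, of area $A$, to two points of $K$ that are extreme in the directions $\pm u$. The two cones have total volume $Aw/d\le\lambda(K)$, which is the first claim. A real variable with density at most $d/w$ has variance at least $w^2/(12d^2)$. Take $u$ along a diameter.
\end{proof}

We also use the following consequence of the upper bound theorem.

\begin{theorem}[McMullen \cite{McM}]\label{th:ubt}
For $j\ge1$, a $d$-dimensional convex polytope with at most $d+j$ vertices has at most $2\binom{j+\lfloor d/2\rfloor}{j}$ facets.
\end{theorem}

\begin{thebibliography}{99}
\bibitem{AFGQ} J. Atnip, G. Froyland, C. Gonz\'alez-Tokman and A. Quas. Universal gap growth for Lyapunov exponents of perturbed matrix products. Preprint, 2023.
\bibitem{BBC} I. B\'ar\'any, A. F. Beardon and T. K. Carne. Barycentric subdivision of triangles and semigroups of M\"obius maps. \emph{Mathematika} 43, 1996.
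\bibitem{BPS} J. Bettinger, F. Portier and A. Saumard. A theory of shape regularity for local regression maps. arXiv:2501.18204, 2025.
\bibitem{BPS2} J. Bettinger, F. Portier and A. Saumard. Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641, 2026.
\bibitem{BPS3} J. Bettinger, F. Portier and A. Saumard. Pointwise convergence of purely random partition estimators: from random trees to prototype rules. arXiv:2608.08360, 2026.
\bibitem{Biau} G. Biau. Analysis of a random forests model. \emph{J. Mach. Learn. Res.} 13, 2012.
\bibitem{BDDK} G. Biau, L. Devroye, V. Dujmovi\'c and A. Krzy\.zak. An affine invariant $k$-nearest neighbor regression estimate. \emph{J. Multivariate Anal.} 112, 2012.
\bibitem{CS} K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4, 1989.
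\bibitem{Col} A. J. Coleman. Structure of fermion density matrices. \emph{Rev. Mod. Phys.} 35, 1963.
\bibitem{DGL} L. Devroye, L. Gy\"orfi and G. Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem{DK} L. Devroye and J. King. Random hyperplane search trees in high dimensions. \emph{J. Comput. Geom.} 6, 2015.
\bibitem{DKM} L. Devroye, J. King and C. McDiarmid. Random hyperplane search trees. \emph{SIAM J. Comput.} 38, 2009.
\bibitem{DM} P. Diaconis and L. Miclo. On barycentric subdivision. \emph{Combin. Probab. Comput.} 20, 2011.
\bibitem{Fur} H. Furstenberg. Noncommuting random products. \emph{Trans. Amer. Math. Soc.} 108, 1963.
\bibitem{Gold} I. Goldsheid. Exponential growth of products of non-stationary Markov-dependent matrices. \emph{Int. Math. Res. Not.}, 2022.
\bibitem{Klu} J. M. Klusowski. Sharp analysis of a simple model for random forests. \emph{AISTATS}, 2021.
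\bibitem{McM} P. McMullen. The maximum numbers of faces of a convex polytope. \emph{Mathematika} 17, 1970.
\bibitem{MGS} J. Mourtada, S. Ga\"iffas and E. Scornet. Minimax optimal rates for Mondrian trees and forests. \emph{Ann. Statist.} 48, 2020.
\bibitem{Num} E. Nummelin. A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} 43, 1978.
\bibitem{OT} E. O'Reilly and N. M. Tran. Minimax rates for high-dimensional random tessellation forests. arXiv:2109.10541, 2021.
\bibitem{Stone} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1982.
\bibitem{Volkov} S. Volkov. Random geometric subdivisions. \emph{Random Structures Algorithms} 43, 2013.
\end{thebibliography}

\end{document}
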